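\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{How Many Modes Does a GAN Keep?\\ A Diversity Law for $\alpha$-GAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much diversity $\alpha$-GAN forces on its generator when the discriminator has finite capacity. Let the discriminator be a logistic unit on $d$ features, and let the data consist of $K$ modes drawn from a high-dimensional sub-Gaussian law. For $\alpha\le1$, some exact Nash equilibrium keeps only $d+1$ modes. We prove that for large $\alpha$ the least diverse equilibrium has $\min\{K,d\alpha^2\}$ modes. For Gaussian data and ReLU discriminators with $p$ weights, an $\eps$-equilibrium needs $p/(\eps^2+\eps/\alpha)$ modes. Hence the $p/\eps^2$ bound of Arora \emph{et al.} (2017) is tight at $\alpha=\infty$. Both laws rest on a new lower bound in discrepancy theory: matching all halfspace probabilities of an isotropic sub-Gaussian law within $\eps$ takes at least $cd/(\eps^2\log^3(1/\eps))$ points, provided $d\ge C\log(1/\eps)$.
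\end{abstract}

\section{Introduction}
The \emph{generative adversarial networks} (GANs) of Goodfellow \emph{et al.}~\cite{Goodfellow14} train a generator until a classifier, the discriminator, can no longer tell its samples from real ones. If the discriminator is unrestricted, only the real distribution passes this test. A discriminator with finitely many parameters can also be fooled by a generator that repeats a short list of outputs. This is a form of \emph{mode collapse} that better optimization cannot remove.

Arora \emph{et al.}~\cite{Arora17} quantified the problem: about $p/\eps^2$ random data points fool every discriminator with $p$ parameters to accuracy $\eps$. Experiments by Arora, Risteski, and Zhang~\cite{Arora18} suggest that the diversity of trained GANs does grow roughly linearly with the size of the discriminator. The theorem of~\cite{Arora17} is one-sided, however. It does not exclude a much shorter list whose entries and weights are chosen with care, and it does not show how the choice of loss matters.

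Kurri, Sypherd, and Sankar~\cite{Kurri21} introduced $\alpha$-GAN, which uses the tunable $\alpha$-loss~\cite{Sypherd22} to pass from the vanilla GAN ($\alpha=1$) to an integral probability metric ($\alpha=\infty$). With an unrestricted discriminator the generator minimizes an Arimoto divergence, and they proved that all these divergences are equivalent in convergence. They also suggested that raising $\alpha$ should counter mode collapse. Welfert \emph{et al.}~\cite{Welfert24} later gave gradient calculations and experiments on the benefits of tuning the loss.

In this work, we prove the suggestion of~\cite{Kurri21} at the level of equilibria and find the rate at which diversity grows with $\alpha$. The lower bounds place no restriction on the generator. We establish the following.
\begin{itemize}
\item For a logistic discriminator on $d$ features and data with $K$ modes, the least diverse exact equilibrium has $\min\{K,d\alpha^2\}$ atoms, up to logarithmic factors (Theorem~\ref{thm:law}). The discriminator stays the same size, so the gain over the $d+1$ modes of the vanilla GAN comes from the loss alone.
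\item For random modes on a sphere there is a transition at $\alpha\approx\sqrt{K/d}$. Below it, some equilibrium drops almost all modes. Above it, every equilibrium reproduces the mode probabilities with small total error (Theorem~\ref{thm:cover} and Remark~\ref{rem:threshold}).
\item We show that halfspaces in $\R^d$ are about $\sqrt d$ times more discriminating than a Gaussian-type kernel, once a set of small probability is discarded (Theorem~\ref{thm:gain}). This determines the high-dimensional halfspace and spherical cap discrepancy up to logarithms (Theorem~\ref{thm:disc}).
\item For ReLU discriminators we obtain the law $p/(\eps^2+\eps/\alpha)$, which includes a converse to the bound of Arora \emph{et al.} (Theorem~\ref{thm:relu}). We also show that a logistic discriminator exposing a collapsed generator can be found in polynomial time, although its objective is not concave (Theorem~\ref{thm:alg}). These two results are for Gaussian data.
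\end{itemize}
Section~\ref{sec:prelim} recalls $\alpha$-GAN and earlier work. Section~\ref{sec:loss} explains why $\alpha=1$ is a boundary. Section~\ref{sec:law} contains the diversity law and the results on halfspaces, and Section~\ref{sec:nets} treats networks and computation. The longer proofs are in the appendices.

\section{$\alpha$-GAN and Mode Collapse}\label{sec:prelim}
\begin{definition}[$\alpha$-loss~\cite{Sypherd22}]
For $\alpha\in(0,1)\cup(1,\infty)$, the loss for giving probability $q$ to the correct label is $\ell_\alpha(q)=\frac{\alpha}{\alpha-1}(1-q^{1-1/\alpha})$. The limiting cases are $\ell_1(q)=-\log q$ and $\ell_\infty(q)=1-q$.
\end{definition}
We center the value function of~\cite{Kurri21} so that the constant discriminator $1/2$ scores zero. Let
\begin{equation}\label{eq:phi}
\phi_\alpha(q)=\ell_\alpha(1/2)-\ell_\alpha(q)=\int_{1/2}^q y^{-1/\alpha}\dd y .
\end{equation}
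For a class $\mathcal D$ of $[0,1]$-valued discriminators containing the constant $1/2$, put
\begin{equation}
V_\alpha(P,Q;D)=\E_P[\phi_\alpha(D)]+\E_Q[\phi_\alpha(1-D)],\qquad
\tau_\alpha(P\|Q)=\sup_{D\in\mathcal D}V_\alpha(P,Q;D)\ge0 .
\end{equation}
When $\mathcal D$ is unrestricted, $\tau_\alpha$ is the Arimoto divergence~\cite[Theorem~1]{Kurri21}.

\begin{definition}[enforced diversity]
Let $P_r$ be the real distribution and let $\eps\ge0$. A generated distribution $Q$ is an \emph{$\eps$-equilibrium} if $\tau_\alpha(P_r\|Q)\le\eps$. The \emph{enforced diversity} $N_\alpha(\eps)$ is the least support size of an $\eps$-equilibrium.
\end{definition}
If $\eps=0$, the pair $(Q,1/2)$ is an exact Nash equilibrium: the discriminator cannot improve, and the generator is indifferent among its strategies.

We write $Pf=\int f\dd P$, and $|x|$ is the Euclidean norm. The \emph{halfspace discrepancy} is $\Delta(P,Q)=\sup_H|P(H)-Q(H)|$, where $H$ ranges over the open and closed halfspaces. A law $\Gamma$ on $\R^d$ is \emph{regular} if it has mean zero, identity covariance, and $\E_\Gamma e^{(v\cdot x)^2/\kappa^2}\le2$ for all unit vectors $v$. The standard Gaussian and the uniform laws on $\{\pm1\}^d$ and on the sphere of radius $\sqrt d$ are regular with an absolute constant $\kappa$. The letters $c$ and $C$ denote small and large positive constants. They, and the constants in $\lesssim$, depend only on $\kappa$ unless stated otherwise.

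\subsection{Background on Restricted Discriminators}
Liu \emph{et al.}~\cite{Liu17} showed that restricting the discriminator leads to generalized moment matching, and Farnia and Tse~\cite{Farnia18} developed this view through convex duality. Gao \emph{et al.}~\cite{Gao19} observed that a logistic discriminator only matches means under the log-loss, whereas under the total variation objective it is related to halfspace depth. Bai \emph{et al.}~\cite{Bai19} ruled out mode collapse by designing the discriminator for a given generator class. Closest to our setting, Gerber \emph{et al.}~\cite{Gerber24} bounded total variation by $\Delta$ for smooth and for discrete distributions, using an average over halfspaces.

The geometric question behind our results is how many atoms $Q$ needs in order to have $\Delta(\Gamma,Q)\le\eps$. Random sampling shows that $Cd/\eps^2$ suffice. If $\Gamma$ gives no mass to hyperplanes, a hyperplane through the $d$ heaviest atoms shows that order $d/\eps$ are necessary. The same pair of bounds is familiar for the star discrepancy~\cite{Heinrich01,Hinrichs04}. The lower bounds of Beck~\cite{Beck84} and Alexander~\cite{Alexander90} give the correct exponent of $\eps$ in fixed dimension. Like~\cite{Gerber24}, they use the mean square over halfspaces. For $N$ random points this mean square is at most $1/(4N)$ in expectation in every dimension, so that method cannot prove more than $1/\eps^2$. To our knowledge, a lower bound containing the product of $d$ and $1/\eps^2$ was not known.

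\section{Loss Function Perspective of Mode Collapse}\label{sec:loss}
In this section and the next, the discriminator is a logistic unit on a fixed feature map with values in $\R^d$. This models the last layer of a network, or a small head on frozen features as in~\cite{Kumari22}. We identify each distribution with its image in feature space, so that
\begin{equation}\label{eq:linear}
\mathcal D=\{x\mapsto\sigma(w\cdot x+b):w\in\R^d,\ b\in\R\},\qquad \sigma(t)=(1+e^{-t})^{-1}.
\end{equation}

\begin{theorem}[the role of $\alpha$]\label{thm:basic}
For the class \eqref{eq:linear}, the following hold.
\begin{enumerate}
\item The set of exact equilibria can only shrink as $\alpha$ increases.
\item If $\alpha\le1$ and $P_r$ has a mean, every $Q$ with that mean is an exact equilibrium. One such $Q$ is carried by $d+1$ points of the support of $P_r$.
\item If $\alpha>1$, every $\eps$-equilibrium satisfies $\Delta(P_r,Q)\le 1/\alpha+\eps$.
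\end{enumerate}
\end{theorem}
\begin{proof}
For each $q$, the quantity $2^{-1/\alpha}\phi_\alpha(q)=\int_{1/2}^q(2y)^{-1/\alpha}\dd y$ is nondecreasing in $\alpha$. This proves the first claim.

Let $\beta=1-1/\alpha$ and $g=\phi_\alpha\circ\sigma$, so that $g(0)=0$ and $g'=\sigma^\beta(1-\sigma)$. If $\alpha\le1$, then $g$ is concave. For an affine function $t$ this gives $V_\alpha(P_r,Q;\sigma(t))\le g'(0)(P_r-Q)t=0$. Carath\'eodory's theorem supplies the $d+1$ points.

If $\alpha>1$, then $\phi_\alpha$ is continuous on $[0,1]$. The indicator of a halfspace $H$ is a pointwise limit of members of $\mathcal D$, so
\begin{equation}\label{eq:hard}
\tau_\alpha(P_r\|Q)\ge V_\alpha(P_r,Q;\one_H)=\frac1\beta\Big(P_r(H)-Q(H)-(2^{1/\alpha}-1)\Big).
\end{equation}
Apply this to $H$ and its complement, and use $\beta\le1$ and $2^{1/\alpha}-1\le1/\alpha$.
\end{proof}
The second claim is the known moment matching effect~\cite{Liu17,Gao19}. It applies to every margin loss that is convex in the logit. For $\alpha>1$ the loss is bounded, and the discriminator can afford confident decisions that are sometimes wrong. We now measure what this buys.

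\section{Diversity of $\alpha$-GAN}\label{sec:law}
Let $\Gamma$ be regular. Denote by $\Gamma_K$ the empirical distribution of $K$ independent draws from $\Gamma$, which we call the modes, and set $\Gamma_\infty=\Gamma$.

\begin{theorem}[diversity law]\label{thm:law}
Let $P_r=\Gamma_K$ with $K\le\infty$, let $\mathcal D$ be the class \eqref{eq:linear}, and put
\[
\eta=\frac1\alpha+\eps+\sqrt{\frac dK}.
\]
Suppose that $0<\eta\le c$ and $d\ge C\log(1/\eta)$. With probability at least $1-Ce^{-d}$ over the modes,
\begin{equation}\label{eq:law}
\frac{d}{\eta^2\log^3(1/\eta)}\ \lesssim\ N_\alpha(\eps)\ \lesssim\ \frac{d\log^2(1/\eta)}{\eta^2}.
\end{equation}
The upper bound is attained within the support of $P_r$. The lower bound also holds for the number of sets of diameter $c\sqrt{d/\log(1/\eta)}$ needed to cover the support of any $\eps$-equilibrium.
\end{theorem}
Appendix~\ref{app:law} contains the proof.

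\begin{remark}
Up to constants, $d/\eta^2=\min\{d\alpha^2,\ d/\eps^2,\ K\}$. Diversity therefore grows quadratically in $\alpha$ until the modes run out or $\alpha$ reaches $1/\eps$. The latter is a saturation of the kind anticipated in~\cite{Kurri21}. Data points have root mean square norm $\sqrt d$, so the covering statement shows that a generator cannot evade the bound by producing near-duplicates.
\end{remark}

\begin{remark}
The equivalence of all orders $\alpha$ in~\cite[Theorem~5]{Kurri21} fails at finite capacity. Let $K=\infty$, let $\alpha$ be large, and let $\alpha'=C\alpha\log^{5/2}\alpha$. For large $d$, \eqref{eq:law} yields a $Q$ with $\tau_\alpha(P_r\|Q)=0<\tau_{\alpha'}(P_r\|Q)$.
\end{remark}

Having many modes is weaker than having the correct ones. The next result gives the latter for normalized features, and it does not require the modes to be random or equally likely.

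\begin{theorem}[mode recovery]\label{thm:cover}
Let $P_r=\sum_{i=1}^Kp_i\delta_{x_i}$, $K\ge2$, and $Q$ be distributions on the sphere $|x|=\sqrt d$. Let $\theta,\eps\in(0,1]$ and $L\ge1$. Assume that $|x_i-x_j|\ge2\theta\sqrt d$ for $i\ne j$, and that $P_r\{|v\cdot x|>L\}\le\eps$ for all unit $v$. Let $B_i$ be the open ball of radius $\theta\sqrt d$ about $x_i$. If $\Delta(P_r,Q)\le\eps$, and in particular if $Q$ is an exact equilibrium for some $\alpha>1/\eps$, then
\begin{equation}
\sum_{i=1}^K|Q(B_i)-p_i|\lesssim\eps+\frac{\eps L^2}{\theta}\sqrt{\frac{K\log(K/\eps)}{d}} .
\end{equation}
\end{theorem}
See Appendix~\ref{app:cover} for the proof. To check the tail condition, we use the relative deviation inequality of Vapnik and Chervonenkis~\cite[Theorem~5.1]{BBL05}. For a class of sets of VC dimension $v_0\ge1$ and $n\ge2$, with probability at least $1-1/n$, every set $A$ in the class satisfies
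\begin{equation}\label{eq:vc}
|\Gamma_n(A)-\Gamma(A)|\lesssim\sqrt{\lambda\Gamma(A)}+\lambda,\qquad\lambda=\frac{v_0\log n}{n}.
\end{equation}

\begin{remark}[the collapse threshold]\label{rem:threshold}
Let all features lie on the sphere, let $\Gamma$ be uniform on it, and let $P_r=\Gamma_K$ with $\log K\le cd$ and $K/(d\log^5K)\to\infty$. With probability tending to one, the modes are separated with $\theta=1/2$. By \eqref{eq:vc}, the tail condition holds with $L=C\sqrt{\log K}$ and $\eps=1/\alpha+Cd(\log K)/K$. Every exact equilibrium thus satisfies
\[
\sum_i\Big|Q(B_i)-\frac1K\Big|\lesssim\frac{\sqrt{K/d}\,\log^{3/2}K}{\alpha}+o(1).
\]
If instead $\alpha\log K=o(\sqrt{K/d})$, Theorems~\ref{thm:basic} and~\ref{thm:law} give an exact equilibrium on $o(K)$ of the modes. So the transition is at $\alpha=\sqrt{K/d}$, up to logarithms. When $\Gamma_K$ is a training set, the same threshold marks the onset of memorization.
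\end{remark}

\subsection{Halfspaces in High Dimension}
Both lower bounds come from one comparison inequality. For $s>0$ and a finite signed measure $\mu$ with a finite first moment, let
\begin{equation}\label{eq:kernel}
G(x,y)=(x\cdot y)\,e^{-s^2|x-y|^2/2},\qquad
z_\mu(w)=\int x\,e^{iw\cdot x}\dd\mu(x).
\end{equation}
The kernel $G$ is positive semidefinite, because
\begin{equation}\label{eq:norm}
\|\mu\|_G^2:=\iint G\dd\mu\dd\mu=\E|z_\mu(w)|^2\qquad\text{for }w\sim\mathcal N(0,s^2I_d).
\end{equation}

\begin{theorem}[dimension gain]\label{thm:gain}
Let $P,Q$ be distributions on $\R^d$ and let $\eps,L>0$. Suppose that $\Delta(P,Q)\le\eps$ and that $P\{|v\cdot x|>L\}\le\eps$ for all unit $v$. Then there is a Borel set $E$ with $P(E)+Q(E)\le32\eps$ such that the restriction $\mu$ of $P-Q$ to $E^c$ satisfies
\begin{equation}
\|\mu\|_G\le C\eps L\big(1+Ls\sqrt d\big)\qquad\text{for all }s>0,
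\end{equation}
where $C$ is an absolute constant.
\end{theorem}
For $s$ of order $1/\sqrt d$, the right side does not grow with $d$, while $G(x,x)=|x|^2$ is of order $d$. This is the source of the factor $d$ in \eqref{eq:law}. The set $E$ cannot be omitted, since one atom of mass $\eps$ at distance $\sqrt d$ already contributes $\eps\sqrt d$.

The proof, in Appendix~\ref{app:gain}, works with the gradient of the characteristic function. A small discrepancy makes the characteristic function of $P-Q$ small. An inequality of Bernstein's type then makes its derivative small in every direction in which the tails are light. A priori $Q$ may have heavy tails in many directions. We remove all of them at once by the exhaustion argument from Nikishin's factorization theorem~\cite{Nikishin70}.

\begin{theorem}[halfspace discrepancy]\label{thm:disc}
Let $\Gamma$ be regular, $0<\eps\le c$, and $d\ge C\log(1/\eps)$. Suppose that $\Delta(\Gamma,Q)\le\eps$ and that $Q$ is carried by $N$ points, or more generally by $N$ sets of diameter at most $c\sqrt{d/\log(1/\eps)}$. Then
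\[
N\gtrsim\frac{d}{\eps^2\log^3(1/\eps)} .
\]
\end{theorem}
This is proved in Appendix~\ref{app:disc}. For the uniform law on a sphere it says that, in this range of $d$, no weighted point set has spherical cap discrepancy smaller than that of random points by more than a logarithmic factor.

\section{Neural Discriminators and Computation}\label{sec:nets}
Now let $\mathcal D$ consist of the functions $\sigma\circ F$, where $F$ ranges over the fully connected ReLU networks on $\R^d$ with a given architecture and arbitrary weights and biases. Fix a constant $C_0$. We assume that there are between $2$ and $C_0$ hidden layers, each of width at least two, and that the total number $p$ of parameters is at most $C_0hd$, where $h$ is the width of the first layer. For example, all hidden layers may have the same width $h\le d$.

\begin{theorem}[ReLU discriminators]\label{thm:relu}
Let $P_r=\mathcal N(0,I_d)$, $\alpha\in[1,\infty]$, $\eps>0$, and $\eta=\eps+\sqrt{\eps/\alpha}$. If $\eta\le c$ and $d\ge C\log(1/\eta)$, then, with constants depending only on $C_0$,
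\begin{equation}
\frac{p}{\eta^2\log^3(1/\eta)}\ \lesssim\ N_\alpha(\eps)\ \lesssim\ \frac{p\log^3(p/\eta)}{\eta^2}.
\end{equation}
\end{theorem}
Appendix~\ref{app:relu} gives the proof. At $\alpha=\infty$ the enforced diversity is $p/\eps^2$, so the random construction of~\cite{Arora17} is optimal up to logarithms. For the vanilla GAN it is only $p/\eps$.

For $\alpha>1$, even the logistic discriminator maximizes a non-concave objective. One might therefore suspect that the discriminators behind Theorem~\ref{thm:law} are too hard to find. The proof can in fact be made constructive.

\begin{theorem}[finding the discriminator]\label{thm:alg}
Let $P_r=\mathcal N(0,I_d)$, $C\le\alpha<\infty$, and $d\ge C\log\alpha$. There is a randomized algorithm that takes the atoms and weights of any $Q$ with at most $cd\alpha^2/\log^3\alpha$ atoms and returns a halfspace $H$ with $P_r(H)-Q(H)>1/\alpha$. Its expected number of operations on real numbers is polynomial in $d$ and $\alpha$.
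\end{theorem}
By \eqref{eq:hard}, a sufficiently steep logistic unit along $H$ has positive value. The algorithm is described in Appendix~\ref{app:alg}.

\section{Conclusion}
At finite capacity, the parameter of $\alpha$-GAN controls how far an equilibrium can collapse. A logistic discriminator on $d$ features enforces about $d\alpha^2$ modes, while a convex margin loss enforces at most $d+1$. Our results describe equilibria and do not say which one gradient descent-ascent reaches. That question and the exact logarithmic factors remain open.

\appendices
\section{Proof of Theorem~\ref{thm:gain}}\label{app:gain}
The first lemma is a quantitative form of Nikishin's argument.

\begin{lemma}\label{lem:trim}
Let $\nu$ be a finite measure on $\R^d$ with $\nu\{|v\cdot x|>L\}\le\eps$ for all unit $v$. There is a Borel set $E$ with $\nu(E)\le8\eps$ such that, for all unit $v$,
\begin{equation}\label{eq:weak}
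\nu\big(\{|v\cdot x|>T\}\setminus E\big)\le36\eps L^2/T^2\qquad\text{for all }T\ge L .
\end{equation}
Consequently $\int_{E^c}|v\cdot x|\one\{|v\cdot x|>L\}\dd\nu\le72\eps L$.
\end{lemma}
\begin{proof}
Call a Borel set $A$ \emph{heavy} (for $\nu$, at level $\eps$) if $\nu(A)>0$ and there is a vector $v_A$ with
\[
|v_A|^2\le\min\{1,\ \nu(A)/(36\eps)\}\qquad\text{and}\qquad|v_A\cdot x|>L\ \text{ for all }x\in A .
\]
The hypothesis extends to all $|v|\le1$, so each heavy set has mass at most $\eps$. Take a maximal family of disjoint heavy sets. It is countable, and we let $E$ be its union.

Suppose $\nu(E)>8\eps$. Then finitely many members $A_1,\dots,A_n$ have total mass in $(8\eps,9\eps]$. Let $v=\sum_j\xi_jv_{A_j}$ with independent uniform signs $\xi_j$. Since $\E|v|^2\le1/4$, we have $\Pr(|v|>1)\le1/4$. For $x\in A_j$, flipping $\xi_j$ changes $v\cdot x$ by more than $2L$, so $\Pr(|v\cdot x|>L)\ge1/2$. Integrating over $x$ gives
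\begin{equation}\label{eq:signs}
\E\big[\one\{|v|\le1\}\,\nu\{x:|v\cdot x|>L\}\big]\ge\tfrac14\sum_j\nu(A_j)>2\eps ,
\end{equation}
which contradicts the hypothesis. Hence $\nu(E)\le8\eps$.

If \eqref{eq:weak} failed, the set on its left side would be heavy with the vector $(L/T)v$, contrary to maximality. The last claim follows from \eqref{eq:weak} by integrating the tail.
\end{proof}

\begin{lemma}\label{lem:plane}
Let $\mu$ be a finite signed measure, $v$ a unit vector, $w\in\R^d$, and $\Pi=\operatorname{span}(v,w)$. Assume that
\begin{enumerate}
\item $|\mu(H)|\le\eps$ for every halfspace $H$ with normal in $\Pi$;
\item $|\mu|\{|u\cdot x|>L\}\le\eps$ for every unit $u\in\Pi$;
\item $\int|v\cdot x|\one\{|v\cdot x|>L\}\dd|\mu|\le\eps L$.
\end{enumerate}
Then $\big|\int(v\cdot x)e^{iw\cdot x}\dd\mu\big|\lesssim\eps L(1+L|w|)$.
\end{lemma}
\begin{proof}
Write $\hat\mu(\zeta)=\int e^{i\zeta\cdot x}\dd\mu$. Let $\zeta=|\zeta|u$ with $u\in\Pi$ a unit vector. The region $|u\cdot x|>L$ contributes at most $\eps$ to $|\hat\mu(\zeta)|$. On the remaining region we integrate by parts against the function $y\mapsto\mu\{-L\le u\cdot x\le y\}$, which is bounded by $2\eps$. This gives
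\begin{equation}\label{eq:char}
|\hat\mu(\zeta)|\le3\eps+4\eps L|\zeta|\qquad(\zeta\in\Pi).
\end{equation}
Fix a smooth compactly supported $\psi$ with $\psi(y)=y$ on $[-1,1]$ and $|\psi(y)|\le|y|$ everywhere. Write $\psi(y)=\int\chi(a)e^{iay}\dd a$, where $\chi$ is a Schwartz function. By \eqref{eq:char},
\[
\Big|\int L\psi\Big(\frac{v\cdot x}L\Big)e^{iw\cdot x}\dd\mu\Big|
=L\Big|\int\chi(a)\,\hat\mu\Big(w+\frac{av}L\Big)\dd a\Big|\lesssim\eps L(1+L|w|).
\]
By the third assumption, replacing $L\psi(v\cdot x/L)$ with $v\cdot x$ changes the integral by at most $2\eps L$.
\end{proof}

To prove the theorem, note that $Q\{|v\cdot x|>L\}\le3\eps$ for every unit $v$. Apply Lemma~\ref{lem:trim} to $\nu=P+Q$ at level $4\eps$, obtaining $E$ with $\nu(E)\le32\eps$. The restriction $\mu$ of $P-Q$ to $E^c$ has $|\mu(H)|\le33\eps$ for all halfspaces. Moreover $|\mu|$ is dominated by the restriction of $\nu$ to $E^c$, so it has a finite first moment. Thus Lemma~\ref{lem:plane} applies at level $C\eps$ to every pair $(v,w)$. Taking $v$ along the real and imaginary parts of $z_\mu(w)$, we get
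\[
|z_\mu(w)|\lesssim\eps L(1+L|w|)\qquad\text{for all }w\in\R^d .
\]
The theorem follows from \eqref{eq:norm} and $\E|w|^2=s^2d$.

\section{Proof of Theorem~\ref{thm:disc}}\label{app:disc}
For $t(x)=w\cdot x+b$ and $r^2=|w|^2+b^2$, regularity gives $\Gamma t^2=r^2$ and $\Gamma t^4\lesssim r^4$. By the Paley--Zygmund inequality there is $c_0=c_0(\kappa)>0$ with
\begin{equation}\label{eq:pz}
\Gamma\{|t|\ge r/2\}\ge4c_0 .
\end{equation}
Set
\begin{equation}\label{eq:params}
U=\{x:|x|^2\ge c_0d/4\},\quad m=\lceil2\log_2(1/\eps)\rceil,\quad s^2=\frac{16m}{c_0d},\quad L=\kappa\sqrt{\log(2/\eps)} .
\end{equation}
Since $\eps\le c$, we may assume $m\ge10$. The next lemma uses the familiar device of keeping only high even powers of the inner product.

\begin{lemma}\label{lem:atoms}
Let $\Gamma,\eps,d$ be as in Theorem~\ref{thm:disc}, and let $0\le\Gamma'\le\Gamma$. Let $Q'$ be a finite measure with a finite first moment and $Q'(U)\ge c_0$, carried by $N$ sets of diameter at most $1/s$. Then $\|\Gamma'-Q'\|_G\ge c\sqrt{d/N}-C\eps$.
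\end{lemma}
\begin{proof}
Expand $G=\sum_{j\ge1}G_j$, where
\[
G_j(x,y)=\frac{s^{2j-2}}{(j-1)!}\,(x\cdot y)^j\,e^{-s^2(|x|^2+|y|^2)/2}.
\]
Each $G_j$ is positive semidefinite, and $\sum_j|G_j(x,y)|\le|x||y|$ justifies termwise integration. Let $G^*$ be the sum over even $j>m$. Then $G^*\ge0$ pointwise and $\|\cdot\|_{G^*}\le\|\cdot\|_G$. Therefore
\begin{equation}\label{eq:tri}
\|\Gamma'-Q'\|_G\ge\|Q'\|_{G^*}-\|\Gamma'\|_{G^*}\ge\|Q'\|_{G^*}-\|\Gamma\|_{G^*}.
\end{equation}

We first bound the last term. For even $j$, regularity gives $\int(x\cdot y)^j\dd\Gamma(x)\le(Cj)^{j/2}|y|^j$. Also $|y|^je^{-s^2|y|^2/2}\le j^{j/2}s^{-j}$ and $j^j/(j-1)!\le je^j$. So $\int G_j(x,y)\dd\Gamma(x)\le C_1^js^{j-2}$ for all $y$, with $C_1=C_1(\kappa)$. The assumption $d\ge C\log(1/\eps)$ ensures $C_1s\le1/2$. Summing over $j>m$ gives $\|\Gamma\|_{G^*}^2\lesssim2^{-m}\le\eps^2$.

Next let $x,y\in U$ with $|x-y|\le1/s$. Then
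\[
\lambda:=s^2\,x\cdot y=\tfrac12s^2(|x|^2+|y|^2-|x-y|^2)\ge4m-\tfrac12\ge2m .
\]
If $Z$ is Poisson with mean $\lambda$, then
\[
G^*(x,y)=(x\cdot y)\,e^{-s^2|x-y|^2/2}\,\Pr(Z\text{ is odd and }Z\ge m).
\]
By Chebyshev's inequality the probability is at least $\frac12(1-e^{-2\lambda})-4/\lambda\ge\frac14$. As $x\cdot y\ge2m/s^2=c_0d/8$, we obtain $G^*(x,y)\gtrsim d$. Up to a $Q'$-null set, partition $U$ into Borel sets $U_1,\dots,U_N$ of diameter at most $1/s$. Since $G^*\ge0$,
\[
\|Q'\|_{G^*}^2\gtrsim d\sum_iQ'(U_i)^2\ge c_0^2\,d/N .
\]
Substitute both estimates in \eqref{eq:tri}.
\end{proof}

For a uniformly random unit vector $v$, we have $\Pr(|v\cdot x|\ge1/2)\le4|x|^2/d$. Hence every distribution $Q$ satisfies
\begin{equation}\label{eq:avg}
\E_v\,Q\{|v\cdot x|\ge1/2\}\le Q(U)+c_0 .
\end{equation}
If $\Delta(\Gamma,Q)\le\eps$, the left side is at least $4c_0-2\eps\ge3c_0$ by \eqref{eq:pz}, so $Q(U)\ge2c_0$.

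By regularity, $\Gamma\{|v\cdot x|>L\}\le\eps$ for all unit $v$. Take $E$ from Theorem~\ref{thm:gain}, and let $\Gamma',Q'$ be the restrictions of $\Gamma,Q$ to $E^c$. Then $Q'(U)\ge2c_0-32\eps\ge c_0$. Lemma~\ref{lem:atoms} and Theorem~\ref{thm:gain} give
\[
\sqrt{d/N}\lesssim\eps+\eps L(1+Ls\sqrt d)\lesssim\eps\log^{3/2}(1/\eps),
\]
which is the claim.

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}
Call a distribution $P$ \emph{$\delta$-close} if
\[
\Delta(P,\Gamma)\le\delta,\qquad|\E_Px|\le\delta,\qquad\|\E_Pxx^\top-I_d\|_{\mathrm{op}}\le\delta .
\]
For $n\ge d$, the empirical law $\Gamma_n$ is $C\sqrt{d/n}$-close with probability at least $1-Ce^{-d}$. The first condition follows from the VC bound~\cite[Theorem~8.3.23]{Vershynin18} and the bounded differences inequality. The other two are the standard bounds for the sample mean and second moment matrix of a sub-Gaussian vector; see~\cite[Theorem~4.6.1]{Vershynin18}.

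\emph{Lower bound.} On this event for $n=K$, Theorem~\ref{thm:basic} shows that every $\eps$-equilibrium has $\Delta(\Gamma,Q)\le C\eta$. Apply Theorem~\ref{thm:disc} at level $C\eta$.

\emph{Upper bound.} We need a criterion for exact equilibrium.

\begin{lemma}\label{lem:eq}
Let $\alpha\ge2$ and $\delta\le c$. Let $P$ and $Q$ be $\delta$-close and have the same mean. Then $\tau_\alpha(P\|Q)\le4\delta$. If also $\delta\log(1/\delta)\le c/\alpha$, then $\tau_\alpha(P\|Q)=0$.
\end{lemma}
\begin{proof}
The function $g=\phi_\alpha\circ\sigma$ is increasing, has total variation at most $2$, and satisfies $|g''|\le1$. Since $\phi_\alpha''\le-1/\alpha$,
\[
g(t)+g(-t)\le-\frac{(\sigma(t)-1/2)^2}\alpha\le-\frac c\alpha\min\{t^2,1\}.
\]
Let $t=w\cdot x+b$ and $r^2=|w|^2+b^2$. By \eqref{eq:pz}, $P\{|t|\ge r/2\}\ge3c_0$. Hence
\begin{equation}\label{eq:split}
V_\alpha(P,Q;\sigma(t))=P[g(t)+g(-t)]+(Q-P)g(-t)\le-\frac c\alpha\min\{r^2,1\}+(Q-P)g(-t).
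\end{equation}
Write $w=|w|v$ with $v$ a unit vector, and put $y=v\cdot x$. For a continuous function $f$, the expectations of $f(y)$ under two laws differ by at most the total variation of $f$ times their halfspace discrepancy. As $\Delta(P,Q)\le2\delta$, the last term of \eqref{eq:split} is at most $4\delta$. This proves the first claim.

For small $r$ we need a second bound. Let $f$ be the function $y\mapsto g(-|w|y-b)$ minus its tangent line at $0$. The means agree, so $(Q-P)g(-t)=(Q-P)f(y)$. Also $|f'(y)|\le r^2|y|$. Choose $M^2=C\log(1/\delta)$ so that $\Gamma(y^2-M^2)_+\le\delta$, and let $\bar y$ be $y$ clipped to $[-M,M]$. The function $y\mapsto f(\bar y)$ has total variation at most $r^2M^2$, and $|f(y)-f(\bar y)|\le r^2(y^2-M^2)_+$. Moreover,
\[
P(y^2-M^2)_+=Py^2-P\bar y^2\le\Gamma(y^2-M^2)_++\delta+2M^2\delta\lesssim M^2\delta ,
\]
and the same holds for $Q$. Thus $(Q-P)g(-t)\lesssim r^2\delta\log(1/\delta)$. Together with the bound $4\delta$, this gives
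\[
V_\alpha(P,Q;\sigma(t))\le\big(C\delta\log(1/\delta)-c/\alpha\big)\min\{r^2,1\},
\]
which proves the second claim.
\end{proof}

Let $N=\lceil Ad\log^2(1/\eta)/\eta^2\rceil$, where $A$ is a large constant. If $K\le N$, take $Q=P_r$. Otherwise $\sqrt{d/K}\le\eta/3$, and so $\max\{1/\alpha,\eps\}\ge\eta/3$. Let $Q_0=\Gamma_N$ be the empirical law of the first $N$ modes; if $K=\infty$, use a favorable realization of an independent sample. With the stated probability, $P_r$ and $Q_0$ are both $\delta$-close for $\delta=C\sqrt{d/N}$.

We now correct the mean $\bar x$ of $Q_0$. The set $\{Q_0[f(x)(x-\bar x)]:|f|\le1\}$ is convex and compact. Its support function at a unit vector $v$ is $Q_0|v\cdot(x-\bar x)|$, which is at least $c_0$ by \eqref{eq:pz}. The set therefore contains the ball of radius $c_0$ about the origin. So there is a function $f$ with $|f|\le2\delta/c_0$ and $Q_0[f(x)(x-\bar x)]=\E_{P_r}x-\bar x$. Define $\mathrm dQ=(1+f-Q_0f)\dd Q_0$. This is a probability measure on at most $N$ points. It has the mean of $P_r$ and is $\delta'$-close with $\delta'\lesssim\delta$.

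By the choice of $N$, $\delta'\log(1/\delta')\lesssim\eta(\log A)/\sqrt A$. Note that $\alpha\ge2$ because $\eta\le c$. For large $A$, Lemma~\ref{lem:eq} gives $\tau_\alpha(P_r\|Q)=0$ if $1/\alpha\ge\eta/3$, and $\tau_\alpha(P_r\|Q)\le4\delta'\le\eps$ if $\eps\ge\eta/3$.

\section{Proof of Theorem~\ref{thm:cover}}\label{app:cover}
Take $s^2=2\log(K/\eps)/(\theta^2d)$ in \eqref{eq:kernel}. On the sphere, $|G(x,x_i)|/d$ is at most $1$. It equals $1$ at $x_i$ and is at most $\eps/K$ outside $B_i$. Let
\[
I=\{i:p_i>Q(B_i)\},\qquad f=\frac1d\sum_{i\in I}G(\cdot,x_i).
\]
The balls $B_i$ are disjoint. So on the sphere $|f|\le\sum_{i\in I}\one_{B_i}+\eps\le2$, while $f(x_j)\ge\one\{j\in I\}-\eps$. Take $E$ and $\mu$ from Theorem~\ref{thm:gain}, applied to $P_r$ and $Q$. Then
\[
\sum_{i\in I}\big(p_i-Q(B_i)\big)\le(P_r-Q)f+2\eps\le\mu f+66\eps .
\]
Since $\|\sum_{i\in I}\delta_{x_i}\|_G^2=d\sum_{j\in I}f(x_j)\le2dK$, the Cauchy--Schwarz inequality for $G$ gives
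\[
\mu f\le\sqrt{2K/d}\;\|\mu\|_G\lesssim\frac{\eps L^2}\theta\sqrt{\frac{K\log(K/\eps)}d}.
\]
Finally, $\sum_iQ(B_i)\le1$ implies $\sum_i|Q(B_i)-p_i|\le2\sum_{i\in I}(p_i-Q(B_i))$.

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}
Write $\Gamma=P_r$ and $\rho(y)=\max\{y,0\}$.

\emph{Lower bound.} Let $Q$ be a finitely supported $\eps$-equilibrium, and let $J=\lfloor h/2\rfloor$. Choose $-\infty=a_0<a_1<\dots<a_J=\infty$ so that each slab $S_j=\{a_{j-1}<x_1<a_j\}$ has $\Gamma(S_j)\ge1/(2J)$ and no atom of $Q$ lies on a boundary. Here $x_1$ is the first coordinate. Given affine functions $t_1,\dots,t_J$, let $A=\bigcup_j(S_j\cap\{t_j>0\})$.

The network can approximate $\one_A$. Indeed, with $t_0=0$, the function $F_0=\sum_j(t_j-t_{j-1})\one\{x_1>a_{j-1}\}$ equals $t_j$ on $S_j$. Each summand uses two units of the first layer, because $t=\rho(t)-\rho(-t)$ and
\[
t(x)\one\{x_1>a\}=\lim_{\gamma\downarrow0}\frac{\rho(x_1-a+\gamma t(x))-\rho(x_1-a)}\gamma\qquad(x_1\ne a).
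\]
Two units of the second layer produce $\rho(MF_0)-\rho(MF_0-1)\in[0,1]$, which tends to $\one_A$ off the slab boundaries as $M\to\infty$. Later layers pass this value on unchanged. By dominated convergence, $V_\alpha(\Gamma,Q;\frac12\pm q\one_A)\le\eps$ for $0<q\le1/4$.

We have $\phi_\alpha'(1/2)\ge1$, and $|\phi_\alpha''|\le16/\alpha$ on $[1/4,3/4]$. Taylor's theorem therefore gives
\[
q\,|\Gamma(A)-Q(A)|-16q^2/\alpha\le\eps .
\]
The choice $q=\frac14\min\{1,\sqrt{\alpha\eps}\}$ yields $|\Gamma(A)-Q(A)|\le8\eta$.

Let $\Delta_j=\sup_t|(\Gamma-Q)(S_j\cap\{t>0\})|$, where $t$ ranges over all affine functions, including constants. Treating slabs with positive and negative differences separately, we get $\sum_j\Delta_j\le16\eta$. So at least $J/2$ slabs have $\Delta_j\le32\eta/J$. Condition $\Gamma$ and $Q$ on such a slab and discard the first coordinate. The first law becomes $\mathcal N(0,I_{d-1})$, and the halfspace discrepancy between the two is at most $2\Delta_j/\Gamma(S_j)\le128\eta$. By Theorem~\ref{thm:disc}, the slab contains at least $cd/(\eta^2\log^3(1/\eta))$ atoms of $Q$. Sum over these slabs and use $Jd\gtrsim p$.

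\emph{Upper bound.} Let $u=D-1/2$. Since $\phi_\alpha'(1/2)\le2$ and $\phi_\alpha''\le-1/\alpha$,
\begin{equation}\label{eq:offset}
V_\alpha(\Gamma,Q;D)\le2|(\Gamma-Q)u|-\frac{\Gamma u^2}{2\alpha}.
\end{equation}
For $0<y<1/2$, the sets $A_y^\pm=\{\pm u>y\}$ are positivity sets of networks with the given architecture. At bounded depth, such sets have VC dimension $O(p\log p)$~\cite{Bartlett19}. Let $Q=\Gamma_N$ be a sample for which \eqref{eq:vc} holds with $\lambda=Cp(\log p)(\log N)/N\le1/4$. Now
\[
u=\int_0^{1/2}\big(\one_{A_y^+}-\one_{A_y^-}\big)\dd y,\qquad
\Gamma u^2=\sum_\pm\int_0^{1/2}2y\,\Gamma(A_y^\pm)\dd y .
\]
Substituting in \eqref{eq:offset} and maximizing over $\Gamma(A_y^\pm)\in[0,1]$, we find
\[
\tau_\alpha(\Gamma\|Q)\lesssim\lambda+\int_0^{1/2}\min\Big\{\sqrt\lambda,\frac{\alpha\lambda}y\Big\}\dd y
\lesssim\min\big\{\sqrt\lambda,\ \alpha\lambda\log(1/\lambda)\big\}.
\]
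Since $\eta^2\le4\max\{\eps^2,\eps/\alpha\}$, we get $\tau_\alpha(\Gamma\|Q)\le\eps$ once $\lambda\le c\eta^2/\log(1/\eta)$. This holds for $N=\lceil Cp\log^3(p/\eta)/\eta^2\rceil$.

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
Let $\Gamma=P_r$ and $\eps=2/\alpha$, use the parameters \eqref{eq:params}, and let $N$ be the number of atoms of $Q$. Call a halfspace $H$ a \emph{witness} if $|\Gamma(H)-Q(H)|>\eps/2$. It suffices to find one, since we may then return it or its complement. A candidate is easy to check, so any trial that succeeds with inverse polynomial probability can be repeated.

Suppose first that $Q(U)<2c_0$. By \eqref{eq:avg} and Markov's inequality, a random unit $v$ has $Q\{|v\cdot x|\ge1/2\}\le3.5c_0$ with probability at least $1/7$. By \eqref{eq:pz}, one of the halfspaces $\{\pm v\cdot x\ge1/2\}$ is then a witness. From now on assume $Q(U)\ge2c_0$.

The algorithm maintains disjoint sets of atoms that are heavy for $Q$ at level $3\eps$, in the sense of Lemma~\ref{lem:trim}, along with their vectors. Let $E$ be their union. Any $|v|\le1$ with $Q\{|v\cdot x|>L\}>3\eps$ yields a witness, because the same set has $\Gamma$-mass at most $\eps$. We can therefore stop in two situations.
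\begin{itemize}
\item A newly added set has mass above $3\eps$. Its vector is then such a $v$.
\item Otherwise, $Q(E)$ exceeds $24\eps$ for the first time. By \eqref{eq:signs}, a random signed sum of the stored vectors is such a $v$ with probability at least $3\eps$.
\end{itemize}
At the start we add, one at a time, each atom $x$ with $|x|>2L$ and $Q\{x\}\ge432\eps L^2/|x|^2$. It is heavy with the vector $2Lx/|x|^2$. Every remaining atom then satisfies $Q\{x\}|x|\lesssim L$.

Suppose that we have not stopped. Let $Q'$ be the restriction of $Q$ to $E^c$ and let $\mu=\Gamma-Q'$. The vector $z_\mu(w)$ is explicit, since $z_\Gamma(w)=iwe^{-|w|^2/2}$, and $|z_\mu(w)|\lesssim NL$. Put $R(w)=C_2\eps L(1+L|w|)$ with $C_2$ a large constant, and draw $w\sim\mathcal N(0,s^2I_d)$. We have $\E R(w)^2\lesssim C_2^2\eps^2\log^3(1/\eps)$. If the constant $c$ in the theorem is small enough, Lemma~\ref{lem:atoms} gives
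\[
\E|z_\mu(w)|^2-\E R(w)^2\gtrsim d/N .
\]
Hence $|z_\mu(w)|>R(w)$ with probability at least $cd/(N^3L^2)$.

When this happens, let $v$ be the direction of the larger of the real and imaginary parts of $z_\mu(w)$. Then $|v\cdot z_\mu(w)|>R(w)/\sqrt2$. At least one of the following must hold, for otherwise all three assumptions of Lemma~\ref{lem:plane} would hold at level $C\eps$, contradicting the choice of $C_2$.
\begin{enumerate}
\item For some $T\ge L$, we have $Q'\{|v\cdot x|>T\}>108\eps L^2/T^2$. Sorting the values $|v\cdot x|$ finds such a $T$. The atoms of $Q'$ in this set form a heavy set with the vector $(L/T)v$, and we add it to the family.
\item Some halfspace $H$ with normal in $\operatorname{span}(v,w)$ has $|\Gamma(H)-Q(H)|>\eps$. Project onto a plane containing $v$ and $w$. Cut it into an $n\times n$ grid of cells of equal Gaussian mass, with $n=\lceil C/\eps\rceil$, and replace each cell by one interior point. A line meets $O(n)$ cells, so halfplane probabilities change by at most $\eps/4$. Enumerating all halfplane splits of the grid points and the projected atoms now finds a witness.
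\end{enumerate}
Each addition to the family uses at least one new atom, so there are at most $N$ additions. The expected number of operations is therefore polynomial in $N$, $d$, and $\alpha$, and hence in $d$ and $\alpha$.

\begin{thebibliography}{20}

\bibitem{Goodfellow14}
I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio, ``Generative adversarial nets,'' in \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{Arora17}
S.~Arora, R.~Ge, Y.~Liang, T.~Ma, and Y.~Zhang, ``Generalization and equilibrium in generative adversarial nets (GANs),'' in \emph{International Conference on Machine Learning}, 2017, pp. 224--232.

\bibitem{Arora18}
S.~Arora, A.~Risteski, and Y.~Zhang, ``Do GANs learn the distribution? Some theory and empirics,'' in \emph{International Conference on Learning Representations}, 2018.

\bibitem{Kurri21}
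G.~R. Kurri, T.~Sypherd, and L.~Sankar, ``Realizing GANs via a tunable loss function,'' in \emph{IEEE Information Theory Workshop}, 2021. Theorem numbers refer to the extended arXiv version.

\bibitem{Sypherd22}
T.~Sypherd, M.~Diaz, J.~K. Cava, G.~Dasarathy, P.~Kairouz, and L.~Sankar, ``A tunable loss function for robust classification: Calibration, landscape, and generalization,'' \emph{IEEE Transactions on Information Theory}, vol.~68, no.~9, 2022.

\bibitem{Welfert24}
M.~Welfert, G.~R. Kurri, K.~Otstot, and L.~Sankar, ``Addressing GAN training instabilities via tunable classification losses,'' \emph{arXiv preprint arXiv:2310.18291}.

\bibitem{Liu17}
S.~Liu, O.~Bousquet, and K.~Chaudhuri, ``Approximation and convergence properties of generative adversarial learning,'' in \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{Farnia18}
F.~Farnia and D.~Tse, ``A convex duality framework for GANs,'' in \emph{Advances in Neural Information Processing Systems}, 2018.

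\bibitem{Gao19}
C.~Gao, J.~Liu, Y.~Yao, and W.~Zhu, ``Robust estimation and generative adversarial nets,'' \emph{arXiv preprint arXiv:1810.02030}.

\bibitem{Bai19}
Y.~Bai, T.~Ma, and A.~Risteski, ``Approximability of discriminators implies diversity in GANs,'' in \emph{International Conference on Learning Representations}, 2019.

\bibitem{Gerber24}
P.~R. Gerber, T.~Jiang, Y.~Polyanskiy, and R.~Sun, ``Density estimation using the perceptron,'' \emph{arXiv preprint arXiv:2312.17701}.

\bibitem{Heinrich01}
S.~Heinrich, E.~Novak, G.~W. Wasilkowski, and H.~Wo\'zniakowski, ``The inverse of the star-discrepancy depends linearly on the dimension,'' \emph{Acta Arithmetica}, vol.~96, pp. 279--302, 2001.

\bibitem{Hinrichs04}
A.~Hinrichs, ``Covering numbers, Vapnik--\v{C}ervonenkis classes and bounds for the star-discrepancy,'' \emph{Journal of Complexity}, vol.~20, pp. 477--483, 2004.

\bibitem{Beck84}
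J.~Beck, ``Sums of distances between points on a sphere: An application of the theory of irregularities of distribution to discrete geometry,'' \emph{Mathematika}, vol.~31, pp. 33--41, 1984.

\bibitem{Alexander90}
R.~Alexander, ``Geometric methods in the study of irregularities of distribution,'' \emph{Combinatorica}, vol.~10, pp. 115--136, 1990.

\bibitem{Kumari22}
N.~Kumari, R.~Zhang, E.~Shechtman, and J.-Y. Zhu, ``Ensembling off-the-shelf models for GAN training,'' in \emph{IEEE/CVF Conference on Computer Vision and Pattern Recognition}, 2022.

\bibitem{BBL05}
S.~Boucheron, O.~Bousquet, and G.~Lugosi, ``Theory of classification: A survey of some recent advances,'' \emph{ESAIM: Probability and Statistics}, vol.~9, pp. 323--375, 2005.

\bibitem{Nikishin70}
E.~M. Nikishin, ``Resonance theorems and superlinear operators,'' \emph{Russian Mathematical Surveys}, vol.~25, no.~6, pp. 125--187, 1970.

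\bibitem{Vershynin18}
R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Bartlett19}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian, ``Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks,'' \emph{Journal of Machine Learning Research}, vol.~20, no.~63, pp. 1--17, 2019.

\end{thebibliography}
\end{document}
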